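\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{counterexamples}[equation]{Counterexamples}
\theoremstyle{definition}
\newtheorem{definitions}[equation]{Definitions}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Yo}{\mathcal{Y}_o}
\newcommand{\mn}{(\mu,\nu)}
\newcommand{\Pcmn}{P(\mu,\nu,c)}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$\ Proof of #1.}

\title[Borel dual optimizers]{Borel dual optimizers for the Monge-Kantorovich problem: an $\ell^1$ dichotomy}
\author{Claude}
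\date{Autonomous unpublished manuscript}
\keywords{Optimal transport, dual attainment, infinite costs, cyclical monotonicity, Rosenthal's theorem}
\subjclass[2020]{49Q22, 46B20, 28A35}

\begin{document}

\begin{abstract}
Let $K$ be a compact convex symmetric subset of a separable Banach space. Its span is the dual of a separable Banach space $Z$. We consider lower semicontinuous costs $c(x,y)$ which are bounded when $y-x$ stays in a multiple of $K$ and infinite when $y-x$ is outside the span. We prove that $Z$ contains no copy of $\ell^1$ if and only if, for all such costs and all marginals satisfying L\'eonard's constraint qualification, the dual problem has a solution $f\oplus g$ which is jointly Borel on $\{c<\infty\}$. The same condition holds if and only if finite cyclically monotone plans are optimal for every cost given by an equivalent dual norm. On the Wiener space, each H\"older norm of exponent in $(1/2,1]$ gives a transport problem whose abstract dual is attained but which has no jointly Borel potentials.
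\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When the cost takes infinite values, the saddle-point method of C.~L\'eonard \cite{Leo11} gives, under a constraint qualification, a dual optimizer which is an abstract linear form. We ask when it can be replaced by a Borel function. For costs whose admissible displacements form the dual of a separable Banach space $Z$, Theorem \ref{main} identifies the exact obstruction: a copy of $\ell^1$ in $Z$. The same obstruction decides whether cyclical monotonicity implies optimality for all equivalent dual norms. Counterexamples \ref{ctex} show the limits of dual attainment on the classical Wiener space.

\subsection*{The transport problem and its dual}

Let $\mu$ and $\nu$ be Borel probability measures on Polish spaces $A$ and $B$, and let $c:A\times B\to[1,\infty]$ be lower semicontinuous. The bound $c\ge1$ is a normalization, obtained by adding $1$ to a nonnegative cost. The set of plans, that is, of couplings of $\mu$ and $\nu$, is $P\mn$. The problem is
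\begin{equation}\label{MK}
\textsl{minimize }\int c\,d\pi\textsl{ over }\pi\in P\mn.\tag{MK}
\end{equation}
We write $\s=\{c<\infty\}$, and $\Pcmn$ for the set of \emph{finite} plans, those with $\int c\,d\pi<\infty$. This set is always assumed to be nonempty. A property holds $\Pcmn$-almost everywhere if it holds outside a Borel set which no finite plan charges. A set is $\mn$-\emph{negligible} if it is contained in $(A'\times B)\cup(A\times B')$ with $\mu(A')=\nu(B')=0$.

Let $\Yo$ be the space of restrictions to $\s$ of the functions $f\oplus g(x,y)=f(x)+g(y)$, with $f,g$ bounded and continuous. It is normed by $\|u\|_c=\sup_\s|u|/c$, and its topological dual is $\XX$. Set
$$
\Upsilon=\{u\in\Yo;\ u\le c\},\qquad
\Lambda^*(\lambda)=\sup_{u\in\Upsilon}\langle u,\lambda\rangle,\quad\lambda\in\XX.
$$
Integration against any finite plan defines the same element of $\XX$, denoted by $\mn$. The Kantorovich dual equality \cite{Kel84} reads $\min\eqref{MK}=\Lambda^*\mn$.

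A plan is \emph{$c$-cyclically monotone} if it is carried by a Borel set in which every finite family $(x_i,y_i)$ satisfies $\sum c(x_i,y_i)\le\sum c(x_{i+1},y_i)$, with cyclic indices. For essentially finite costs, the situation is well understood.

\begin{theorem}[\cite{ST09,BGMS09,BS11}]
Suppose that $\mu\otimes\nu(\s)=1$. For a finite plan $\pi$, optimality is equivalent to $c$-cyclical monotonicity. It is also equivalent to the existence of Borel $[-\infty,\infty)$-valued functions $f,g$ with $f\oplus g\le c$ everywhere and equality $\pi$-almost everywhere.
\end{theorem}

Both equivalences fail for general costs \cite{AP03,BS11}. The first one survives when $\{c=\infty\}$ is the union of a closed set and a $\mu\otimes\nu$-null set \cite{Pra08,BGMS09}. This excludes the Cameron-Martin cost on the Wiener space. That space has been treated by specific methods, for the Cameron-Martin norm in \cite{FU04,Cav12} and for weaker norms in \cite{Nol11}.

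We call $\mn$ \emph{qualified} if there is a linear form $\omega$ on $\XX$, not assumed continuous, such that
\begin{equation}\label{CQ}
\omega\le\Lambda^*\quad\text{and}\quad\omega\mn=\Lambda^*\mn.
\end{equation}
This is the constraint qualification $\mn\in\mathrm{dom}\,\partial\Lambda^*$ of \cite{Leo11}.

\begin{theorem}[\cite{Leo11}]\label{leo}\
\begin{enumerate}[(a)]
\item If $\mn$ is qualified, the extension of the dual problem to the algebraic dual of $\XX$ is attained.
\item A finite plan $\pi$ is optimal as soon as a $\mu$-measurable $f$ and a $\nu$-measurable $g$ satisfy
\begin{equation}\label{pot}
f\oplus g\le c\quad\Pcmn\text{-a.e.},\qquad f\oplus g=c\quad\pi\text{-a.e.}
\end{equation}
\end{enumerate}
\end{theorem}

Section 6.1 of \cite{Leo11} describes what stands in the way of a more concrete optimizer. A maximizing sequence has a pointwise convergent subnet, but the limit need not be measurable or of the form $f\oplus g$. In \cite{BLS12}, M.~Beiglb\"ock, C.~L\'eonard and W.~Schachermayer discuss an example where $f_n\oplus g_n$ has a Borel limit on $\s$ although no measurable $f,g$ exist. For general costs they construct an optimizer which is a projective limit, indexed by the finite plans, of finitely additive measures. Under the continuum hypothesis, limits can be taken measurably for many measures at once by means of medial limits \cite{Mey73,Nut14}. Their existence is not provable in ZFC \cite{Lar09}, and we do not use them.

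\subsection*{The aim of this paper}

We want to know when a single Borel function serves for all finite plans.

\begin{definitions}\
\begin{enumerate}
\item A sequence $(u_n)$ in $\Upsilon$ is \emph{maximizing} if $\langle u_n,\mn\rangle\to\min\eqref{MK}$. It is \emph{bounded} if $\sup_n\|u_n\|_c<\infty$.
\item A finite plan $\pi$ has \emph{jointly Borel potentials} if \eqref{pot} holds for some $[-\infty,\infty)$-valued functions $f,g$, not necessarily measurable, such that $f\oplus g$ coincides $\Pcmn$-almost everywhere with a Borel function $h$ on $\s$.
\end{enumerate}
\end{definitions}

Take $A=B=W$, a separable real Banach space, and let $K\subset W$ be nonempty, compact, convex and symmetric. Let $N:W\to[0,\infty]$ be its gauge, and set
$$
E=\{N<\infty\},\qquad F_R=\{(x,y);\ N(y-x)\le R\}.
$$
Let $Z$ be the closure in $C(K)$ of the restrictions of the continuous linear forms on $W$. Then $(E,N)$ is the dual of $Z$, and every dual of a separable Banach space arises in this way.

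\begin{definitions}\
\begin{enumerate}
\item A \emph{$K$-cost} is a lower semicontinuous $c:W\times W\to[1,\infty]$ which is bounded on each $F_R$ and infinite when $y-x\notin E$.
\item A \emph{norm cost} is a $K$-cost $c(x,y)=1+N'(y-x)$, where $N'$ is the gauge of a compact convex symmetric set and $C^{-1}N\le N'\le CN$ for some $C$.
\end{enumerate}
\end{definitions}

For instance, $1+N(y-x)^p$ is a $K$-cost for every $p>0$. Here is our main result.

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item $Z$ contains no isomorphic copy of $\ell^1$.
\item For every $K$-cost and every qualified $\mn$, some bounded maximizing sequence converges at each point of $\s$ outside a $\mn$-negligible set.
\item For every $K$-cost and every qualified $\mn$, each optimal plan has jointly Borel potentials.
\item For every norm cost and every $\mn$, each optimal plan has jointly Borel potentials.
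\item For every norm cost and every $\mn$, each finite $c$-cyclically monotone plan is optimal.
\end{enumerate}
If (i) fails, one norm cost violates both (iv) and (v). For (iv), the marginals can be taken to be two equivalent Gaussian measures which are translates of each other.
\end{theorem}

By dominated convergence, the limit $h\le c$ in (ii) satisfies $\int h\,d\gamma=\min\eqref{MK}$ for every finite plan $\gamma$. Hence the optimal plans are exactly the finite plans carried by $\{h=c\}$.

No absolute continuity is required of the marginals, and $E$ need not be separable. For a norm cost with $E$ separable, one could obtain (ii) by applying Mazur's lemma in countably many directions. That argument is not available when $Z$ is the James tree space \cite{Jam74}, which satisfies (i) and has a nonseparable dual.

Statements (iv) and (v) range over all equivalent norms with compact unit ball. We do not decide whether they fail for \emph{each} such norm when $Z$ contains $\ell^1$. The first example below needs no change of norm.

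\begin{counterexamples}\label{ctex}
Let $W$ be the space of continuous paths on $[0,1]$ starting from $0$, and $\mu$ the Wiener measure. Take $c(x,y)=1+N(y-x)$. Let $\nu$ be the law of $x+a$ and $\pi$ the law of $(x,x+a)$, where $x$ has law $\mu$. In both cases below, $\mn$ is qualified and $\pi$ is optimal.
\begin{enumerate}
\item $N$ is the H\"older norm of exponent $\alpha\in(1/2,1]$ and $a(t)=(\sin t)^\alpha$. Then $\pi$ has no jointly Borel potentials.
\item $N(z)=\|\dot z\|_{L^4}$ and $a(t)=\int_0^ts^{-1/5}\,ds$. Then $\pi$ has jointly Borel potentials, but no $\mu$-measurable $f$ and $\nu$-measurable $g$ satisfy \eqref{pot}.
\end{enumerate}
\end{counterexamples}

By the first example, the abstract optimizer of Theorem \ref{leo}-(a) cannot in general be replaced by a Borel sum. By the second, joint measurability in Theorem \ref{main} cannot be improved to measurability of $f$ and $g$, even when $E$ is reflexive.

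The linear model for Theorem \ref{main} is the theorem of Odell and Rosenthal \cite{OR75}: a separable space contains no $\ell^1$ exactly when it is weak* sequentially dense in its bidual. Talagrand \cite{Tal84} proved a related theorem on convex combinations of $Z$-valued functions. Transport potentials are nonlinear functions on $W$, so these results do not apply directly. We show that a sequence of potentials with no weakly convergent subsequence produces a stationary process which escapes at linear speed for $N$. Under (i), this contradicts a uniform ergodic theorem (Section \ref{sec-suf}). Weak convergence is turned into pointwise convergence by Theorem \ref{aggregation}, which holds on arbitrary Polish spaces. The converse implications and the counterexamples are proved in Section \ref{sec-nec}.

\subsection*{Notation}
\begin{enumerate}[-]
\item $W'$ is the topological dual of $W$, and $\cv$ denotes the convex hull.
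\item $\|\gamma\|$ is the total variation norm of a measure $\gamma$.
\item $\check\gamma$ is the image of $\gamma$ under $(x,y)\mapsto(y,x)$, and $\mu_z$ is the image of $\mu$ under $x\mapsto x+z$.
\item $\nabla g(x,y)=g(y)-g(x)$.
\item A \emph{rectangle} is a product of two Borel sets.
\item $dw$ is the uniform probability measure on $\{-1,1\}^\NN$, where $\NN=\{1,2,\dots\}$.
\end{enumerate}

\section{The constraint qualification}\label{sec-CQ}

We first express \eqref{CQ} in terms of sequences.

\begin{proposition}\label{bounded}
The pair $\mn$ is qualified if and only if there is a bounded maximizing sequence.
\end{proposition}

\begin{proof}
If $(u_n)$ is such a sequence, the limit $\omega(\lambda)$ of $\langle u_n,\lambda\rangle$ along a free ultrafilter satisfies \eqref{CQ}.

Conversely, let $\omega$ satisfy \eqref{CQ}. Embed $\Yo$ isometrically in $\ell^\infty(\s)$ by $u\mapsto u/c$. Let $\XX_+\subset\XX$ consist of the restrictions of the positive forms of norm at most $1$ on $\ell^\infty(\s)$. Then $\omega\le\Lambda^*\le1$ on $\XX_+$, and $\XX_+-\XX_+$ contains the unit ball of $\XX$.

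Suppose that $\lambda_n\in\XX_+$ and $\omega(\lambda_n)\le-4^n$ for all $n$, and set $\lambda=\sum2^{-n}\lambda_n$. Since $\lambda-2^{-n}\lambda_n\in\XX_+$, we get $\omega(\lambda)\le1-2^n$ for all $n$, which is absurd. So $\omega$ is bounded on $\XX_+$, hence continuous.

Take $k>\|\omega\|$. The point $0\in\Upsilon$ is interior to the ball of radius $k$, so Fenchel's duality theorem gives
$$
\sup_{u\in\Upsilon,\ \|u\|_c\le k}\langle u,\mn\rangle
=\min_{\lambda\in\XX}\big\{\Lambda^*(\lambda)+k\|\mn-\lambda\|_\XX\big\}
\ge\omega\mn=\Lambda^*\mn.
$$
This provides the required sequence.
\end{proof}

By the Hahn-Banach theorem and the separability of $W$, the gauge of a closed convex symmetric set is the supremum of countably many elements of $W'$.

\begin{lemma}\label{normCQ}
For a norm cost, every pair $\mn$ which admits a finite plan is qualified.
\end{lemma}

\begin{proof}
Write $N'=\sup_i|\xi_i|$ with $\xi_i\in W'$. The bounded continuous pseudometrics $d_n(x,y)=n\wedge\max_{i\le n}|\xi_i(y-x)|$ increase to $c-1$. By compactness of $P\mn$, their transport values $V_n$ increase to $\min\eqref{MK}-1$.

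Choose bounded continuous $f,g$ with $f\oplus g\le d_n$ and $\int f\,d\mu+\int g\,d\nu\ge V_n-1/n$. Set $g_n(y)=\inf_x\{d_n(x,y)-f(x)\}$. Then $g\le g_n\le-f$ and $|\nabla g_n|\le d_n$. Hence $g_n$ is bounded and continuous, the sequence $u_n=(1-g_n)\oplus g_n$ is maximizing, and $\|u_n\|_c\le1$.
\end{proof}

\section{From weak limits to pointwise limits}\label{sec-agg}

In this section $A$ and $B$ are arbitrary Polish spaces. Let $\M$ be the set of nonnegative measures on $A\times B$ whose marginals are at most $\mu$ and $\nu$. It is convex, compact and metrizable for the narrow topology. For a Borel set $G$, let $\M(G)$ be the set of its elements which are carried by $G$.

We use Kellerer's theorem \cite{Kel84} (see also \cite{BGMS09}): a Borel set which is null for every plan is $\mn$-negligible. Thus $G$ is negligible if and only if $\M(G)=\{0\}$.

\subsection{Statement of the result}

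\begin{theorem}\label{aggregation}
Let $F_1,F_2,\dots$ be closed subsets of $A\times B$. Let $(u_n)$ be a sequence of bounded continuous functions on $A\times B$ which is uniformly bounded on each $F_R$. Suppose that
$$
I(\gamma):=\lim_n\int u_n\,d\gamma
$$
exists for all $R$ and all $\gamma\in\M(F_R)$. Then there are $v_n\in\cv\{u_j;\ j\ge n\}$ which converge at each point of $\bigcup_RF_R$ outside a $\mn$-negligible set.
\end{theorem}

The proof adapts the classical exhaustion argument for functions of the first Baire class, with rectangles in place of open sets. Countable unions of rectangles play the role of open sets in \cite{EKS98}, and in optimal transport in \cite{BP12}.

\subsection{Small oscillation on rectangles}

For a rectangle $U$, the map $\gamma\mapsto\gamma(U)$ is continuous on $\M$. Indeed, it is a uniform limit of maps $\gamma\mapsto\int\varphi(x)\psi(y)\,d\gamma$, where $\varphi,\psi$ are continuous, $[0,1]$-valued, and approximate the indicators of the sides of $U$ in $L^1(\mu)$ and $L^1(\nu)$. The maps $\gamma\mapsto\gamma(U)$ separate the points of the compact space $\M$, so they generate its topology.

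Call $G$ \emph{quasi-closed} if it is a closed set minus a countable union of rectangles. Then $\M(G)$ is compact, and $G\cap U$ is quasi-closed for every rectangle $U$. Under the assumptions of Theorem \ref{aggregation}, we say that a Borel set $G\subset F_R$ has \emph{range in} $[r,r']$ if
$$
r\|\gamma\|\le I(\gamma)\le r'\|\gamma\|,\qquad\gamma\in\M(G).
$$

\begin{lemma}\label{fragment}
Let $G\subset F_R$ be quasi-closed and not negligible, and let $\epsilon>0$. There is a rectangle $U$ such that $G\cap U$ is not negligible and has range in an interval of length at most $\epsilon$.
\end{lemma}

\begin{proof}
Let $C$ bound all the $|u_n|$ on $F_R$, so that $G$ has range in $[-C,C]$. It is enough to prove the following claim. \emph{If $r<r'$, there is a rectangle $U$ such that $G\cap U$ is not negligible, and either $I\le r'\|\cdot\|$ on $\M(G\cap U)$, or $I\ge r\|\cdot\|$ on $\M(G\cap U)$.} Indeed, taking $r,r'$ at the thirds of the current interval multiplies its length by $2/3$, and this can be repeated.

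Suppose that the claim is false. The limit $I$ is defined on the cone $\R_+\M(G)$, where it is additive and $C$-Lipschitz for total variation. By assumption, each non-negligible set $G\cap U$ carries a nonzero element of the convex cone
$$
\mathcal C=\{\beta\in\R_+\M(G);\ I(\beta)\ge r'\|\beta\|\}.
$$
Fix $\gamma\in\M(G)$ and a rectangle $U$. The pair of marginals of $\1_U\gamma$ is a limit, in $L^1(\mu)\times L^1(\nu)$, of pairs of marginals of elements of $\mathcal C$ carried by $U$. If not, the Hahn-Banach theorem gives bounded Borel $\varphi,\psi$ such that $\int_U\varphi\oplus\psi\,d\gamma>0$, while $\int\varphi\oplus\psi\,d\beta\le0$ for all $\beta\in\mathcal C$ carried by $U$. For some rational $s$, the measure $\gamma$ then charges the rectangle
$$
U\cap\big(\{\varphi>s\}\times\{\psi>-s\}\big).
$$
This rectangle carries a nonzero $\beta\in\mathcal C$, and $\int\varphi\oplus\psi\,d\beta>0$, a contradiction.

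Now take a finite partition $(U_i)$ of $A\times B$ into rectangles, and $\eta>0$. Approximating on each $U_i$ and summing, we obtain $\beta\in\mathcal C$, with marginal densities $\rho_A,\rho_B$, such that
$$
\sum_i|\beta(U_i)-\gamma(U_i)|\le\eta,\qquad
\int(\rho_A-1)^+d\mu+\int(\rho_B-1)^+d\nu\le\eta.
$$
The measure $\gamma'=\beta/\max(1,\rho_A(x),\rho_B(y))$ belongs to $\M(G)$, and the second inequality gives $\|\beta-\gamma'\|\le\eta$. Therefore
$$
\sum_i|\gamma'(U_i)-\gamma(U_i)|\le2\eta,\qquad
I(\gamma')\ge r'\|\gamma\|-(C+|r'|)\eta.
$$
It follows that the supremum of $I$ over any neighborhood of $\gamma$ in $\M(G)$ is at least $r'\|\gamma\|$. The same argument for $-I$ shows that the infimum is at most $r\|\gamma\|$.

So the restriction of $I$ to $\M(G)$ is discontinuous at every point of the nonempty open set $\M(G)\setminus\{0\}$. But it is a pointwise limit of continuous functions on a compact metric space, and by Baire's theorem its points of continuity are dense. This proves the claim.
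\end{proof}

\subsection{Proof of Theorem \ref{aggregation}}

Fix $R$ and $\epsilon>0$. We define rectangles $U_\alpha$ by transfinite induction. As long as $G_\alpha=F_R\setminus\bigcup_{\alpha'<\alpha}U_{\alpha'}$ is not negligible, let $U_\alpha$ be given by Lemma \ref{fragment} for $G_\alpha$. The compact sets $\M(G_\alpha)$ decrease strictly in a compact metric space, so the induction stops at a countable ordinal. The sets $G_\alpha\cap U_\alpha$ then cover $F_R$ up to a negligible set.

Do this for all $R$ and all $\epsilon=1/j$, $j\in\NN$. We obtain countably many quasi-closed sets $L_i$, each contained in some $F_R$ and with range in some $[r_i,r_i']$. For every $\epsilon>0$, those with $r_i'-r_i\le\epsilon$ cover $\bigcup_RF_R$ up to a negligible set.

Fix $n$. For $v\in\cv\{u_j;\ j\ge n\}$ and $\vec\gamma=(\gamma_i,\gamma_i')_{i\le n}\in\prod_{i\le n}\M(L_i)^2$, set
$$
\Psi(v,\vec\gamma)=\sum_{i\le n}\Big(\int(r_i-v)\,d\gamma_i+\int(v-r_i')\,d\gamma_i'\Big).
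$$
This function is affine in each variable and continuous in $\vec\gamma$, which ranges over a compact convex set. Moreover $\inf_v\Psi(v,\vec\gamma)\le\lim_j\Psi(u_j,\vec\gamma)\le0$. By the minimax theorem, some $v_n$ satisfies $\max_{\vec\gamma}\Psi(v_n,\vec\gamma)\le2^{-n}$.

Let $\gamma\in\M$. Taking for $\gamma_i$ and $\gamma_i'$ its restrictions to $L_i\cap\{v_n<r_i\}$ and $L_i\cap\{v_n>r_i'\}$, we get
$$
\int_{L_i}\mathrm{dist}\big(v_n,[r_i,r_i']\big)\,d\gamma\le2^{-n},\qquad n\ge i.
$$
Hence $\limsup v_n-\liminf v_n\le r_i'-r_i$ holds $\gamma$-almost everywhere on $L_i$. The Borel subset of $\bigcup_RF_R$ where $(v_n)$ diverges is thus null for every $\gamma\in\M$, so it is negligible.\qed

\section{A sufficient condition for Borel dual attainment}\label{sec-suf}

In this section we prove that (i) implies the other statements of Theorem \ref{main}.

\subsection{Two known results}

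\begin{theorem}[Rosenthal \cite{Ros74}]\label{ros}
A uniformly bounded sequence of real functions on a set has a subsequence $(\Phi_n)$ which either converges pointwise or satisfies, for some $\delta>0$ and all finitely supported $(a_n)$,
\begin{equation}\label{l1}
\sup\Big|\sum a_n\Phi_n\Big|\ge\delta\sum|a_n|.
\end{equation}
\end{theorem}

Suppose that \eqref{l1} holds and that the image of the map $(\Phi_n)_n$ is a compact convex symmetric subset of $\R^\NN$. Then, by Hahn-Banach separation in $\R^\NN$,
\begin{equation}\label{cube}
\text{the image of $(\Phi_n)_n$ contains }[-\delta,\delta]^\NN.
\end{equation}

\begin{theorem}[van Handel \cite{vH13}]\label{vh}
Let $\Xi$ be a countable uniformly bounded family of Borel functions on a Polish space. Suppose that $\Xi$ is totally bounded in $L^1(m)$ for every probability measure $m$. Then, for every $m$ and $\epsilon>0$, it is covered by finitely many brackets $\{\xi;\ l_j\le\xi\le l_j'\}$, where $l_j\le l_j'$ are measurable and $\int(l_j'-l_j)\,dm\le\epsilon$.
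\end{theorem}

\subsection{Stationary processes have zero speed}

The next lemma is the usual passage from bracketing to a uniform ergodic theorem. It is the only place where (i) is used.

\begin{lemma}\label{speed}
Assume (i). If $(x_t)_{t\ge0}$ is a stationary sequence of $W$-valued random variables with $\EE N(x_1-x_0)<\infty$, then $\EE N(x_t-x_0)=o(t)$.
\end{lemma}

\begin{proof}
Write $N=\sup_{\xi\in\Xi}\xi$ with $\Xi\subset W'$ countable. By (i) and Theorem \ref{ros}, every sequence in $\Xi$ has a subsequence which converges pointwise on $K$. So Theorem \ref{vh} applies to $\Xi$ on $K$.

Suppose first that the process is ergodic. Write $x_{i+1}-x_i=s_iz_i$, where $s_i=N(x_{i+1}-x_i)$, $z_i\in K$, and $z_i=0$ if $s_i=0$. Define a finite measure $m$ on $K$ by $\int\varphi\,dm=\EE[s_0\varphi(z_0)]$. Given $\epsilon>0$, there are finitely many $\xi_j\in\Xi$ and functions $b_j\ge0$ with $\int b_j\,dm\le\epsilon$, such that each $\xi\in\Xi$ satisfies $|\xi-\xi_j|\le b_j$ on $K$ for some $j$. Hence
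$$
\frac{N(x_t-x_0)}t\le\max_j\Big(\frac{|\xi_j(x_t)-\xi_j(x_0)|}t+\frac1t\sum_{i<t}s_ib_j(z_i)\Big).
$$
The first term tends to $0$ in probability, because the law of $x_t$ does not depend on $t$. The second tends to $\int b_j\,dm\le\epsilon$ by the ergodic theorem. So $N(x_t-x_0)/t\to0$ in probability.

By ergodic decomposition, this holds for every stationary process as in the statement. The variables $N(x_t-x_0)/t$ are dominated by the uniformly integrable averages $\frac1t\sum_{i<t}s_i$, so their expectations tend to $0$.
\end{proof}

\subsection{Weak compactness of the potentials}

\begin{proposition}\label{weak}
Assume (i). Let $g_n$ be bounded continuous functions on $W$ such that, for a constant $C$,
\begin{equation}\label{lip}
|\nabla g_n(x,y)|\le C\big(1+N(y-x)\big),\qquad x,y\in W,\ n\ge1.
\end{equation}
Let $m$ be a finite measure on $W$ and $R>0$. Let $\mathcal N$ be the set of nonnegative measures on $F_R$ whose two marginals are at most $m$. Then, along one subsequence, $\int\nabla g_n\,d\gamma$ converges for all $\gamma\in\mathcal N$.
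\end{proposition}

\begin{proof}
Suppose not. We construct a stationary process which contradicts Lemma \ref{speed}.

\medskip\noindent\emph{Step 1: signed measures with small marginals.}
The set $\mathcal N$ is compact, metrizable and convex. The functions $\Phi_n(\gamma)=\int\nabla g_n\,d\gamma$ are continuous, affine and uniformly bounded on it, and $\Phi_n(\check\gamma)=-\Phi_n(\gamma)$. By Theorem \ref{ros} and \eqref{cube}, after passing to a subsequence, there are $\delta>0$ and $\gamma_w\in\mathcal N$ such that
$$
\Phi_n(\gamma_w)=\delta w_n,\qquad w\in\{-1,1\}^\NN,\ n\ge1.
$$
We can take $w\mapsto\gamma_w$ Borel, since a continuous surjection between compact metric spaces has a Borel right inverse. Set
$$
\gamma=\int\gamma_w\,dw,\qquad\beta_n=\int w_n\gamma_w\,dw.
$$
Then $|\beta_n|\le\gamma$ and $\int\nabla g_n\,d\beta_n=\delta$.

Let $\rho_w$ be the density, with respect to $m$, of the first marginal of $\gamma_w$. The map $w\mapsto\rho_w$ is bounded and measurable with values in the separable Hilbert space $L^2(m)$. By Bessel's inequality, $\int w_n\rho_w\,dw\to0$ in $L^2(m)$. The second marginal is treated in the same way. So both marginals of $\beta_n$ tend to $0$ in total variation.

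Put $\kappa=2\|\gamma\|>0$ and $q=(\gamma+\check\gamma)/\kappa$, a symmetric probability measure on $F_R$. Define $J_n$ by $J_nq=(\beta_n-\check\beta_n)/\kappa$. Then $|J_n|\le1$, and both marginals of $J_nq$ have norm at most some $\epsilon_n\to0$. Since $\int\nabla g_n\,dq=0$ by symmetry,
\begin{equation}\label{drift}
\int\nabla g_n\,(1+J_n)\,dq=2\delta/\kappa.
\end{equation}

\medskip\noindent\emph{Step 2: concatenation.}
Let $\PP^t$ be the law of $(x_0,\dots,x_t)$ for the stationary Markov chain whose consecutive pairs have law $q$. Define nonnegative measures
$$
\PP_n^t=D_n^t\,\PP^t,\qquad D_n^t=\prod_{i<t}\big(1+J_n(x_i,x_{i+1})\big)\in[0,2^t].
$$
The conditional expectations of $J_n(x_i,x_{i+1})$ given $x_i$, and given $x_{i+1}$, have $L^1$ norm at most $\epsilon_n$. By the Markov property, deleting either the last or the first coordinate therefore maps $\PP_n^{t+1}$ to a measure within $2^t\epsilon_n$ of $\PP_n^t$ in total variation.

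In particular, for fixed $i<t$, the image of $\PP_n^t$ under $(x_i,x_{i+1})$ differs from $(1+J_n)q$ by $o(1)$ in total variation as $n\to\infty$. The functions $\nabla g_n$ are uniformly bounded on $F_R$. Summing \eqref{drift} over $i<t$ and using \eqref{lip}, we obtain
\begin{equation}\label{escape}
\frac{2\delta t}\kappa+o(1)=\int\big(g_n(x_t)-g_n(x_0)\big)\,d\PP_n^t
\le C\int\big(1+N(x_t-x_0)\big)\,d\PP_n^t.
\end{equation}

\medskip\noindent\emph{Step 3: the limit process.}
Along a diagonal subsequence, $D_n^t$ converges weak* in $L^\infty(\PP^t)$ to some $D^t$, for every $t$. By Step 2, deleting the last or the first coordinate maps $D^{t+1}\PP^{t+1}$ exactly to $D^t\PP^t$, and $D^0=1$. These measures are thus the finite-dimensional laws of a stationary process. Its increments satisfy $N(x_{i+1}-x_i)\le R$.

The function $N(x_t-x_0)$ does not depend on $n$ and is at most $tR$, $\PP^t$-almost surely. So we may pass to the limit in \eqref{escape}, and the limit process satisfies
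$$
2\delta t/\kappa\le C\big(1+\EE N(x_t-x_0)\big),\qquad t\ge1.
$$
This contradicts Lemma \ref{speed}.
\end{proof}

\subsection{Proof of Theorem \ref{main}: the consequences of (i)}\

\step{(i)$\Rightarrow$(ii)}
By Proposition \ref{bounded}, there is a bounded maximizing sequence $u_n=f_n\oplus g_n$. It is uniformly bounded on each $F_R$. Let $M$ be a bound on $F_1$. We have
$$
u_n(x,y)=u_n(x,x)+\nabla g_n(x,y),
$$
so $|\nabla g_n|\le2M$ on $F_1$. Subdividing the segment $[x,y]$ gives \eqref{lip} with $C=2M$.

Pass to a subsequence along which $x\mapsto u_n(x,x)$ converges weak* in $L^\infty(\mu)$. Then apply Proposition \ref{weak} with $m=\mu+\nu$ and $R=1,2,\dots$, and take a diagonal subsequence. Now $\int u_n\,d\gamma$ converges for all $R$ and all $\gamma\in\M(F_R)$. The convex combinations given by Theorem \ref{aggregation} are still bounded and maximizing, and $\s=\bigcup_RF_R$.

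\step{(ii)$\Rightarrow$(iii)}
Let the maximizing sequence $u_n=f_n\oplus g_n$ converge on $\s\cap(A_o\times B_o)$, where $A_o,B_o$ are Borel sets with $\mu(A_o)=\nu(B_o)=1$. Let $\mathrm{Lim}$ be a linear form on $\R^\NN$ which extends the limit of convergent sequences. Set $f=\mathrm{Lim}\,f_n$ on $A_o$ and $g=\mathrm{Lim}\,g_n$ on $B_o$, and give them the value $-\infty$ elsewhere.

Then $f\oplus g=\lim u_n$ on $\s\cap(A_o\times B_o)$. So $f\oplus g$ is Borel on $\s$, and it is at most $c$ everywhere. If $\pi$ is optimal, the nonnegative functions $c-u_n$ tend to $0$ in $L^1(\pi)$. Hence $f\oplus g=c$, $\pi$-almost everywhere.

\step{(iii)$\Rightarrow$(iv)}
This follows from Lemma \ref{normCQ}.

\step{(i)$\Rightarrow$(v)}
We use the Markov chain of Beiglb\"ock's ergodic argument \cite{Bei15}. Let $\pi$ and $\gamma$ be finite plans, with $\pi$ $c$-cyclically monotone. Gluing them alternately gives a stationary sequence $(x_i,y_i)_{i\ge0}$ such that $(x_i,y_i)$ has law $\pi$ and $(x_{i+1},y_i)$ has law $\gamma$. Note that $\EE N(x_1-x_0)<\infty$. Almost surely,
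$$
\sum_{i\le t}c(x_i,y_i)\le\sum_{i<t}c(x_{i+1},y_i)+c(x_0,y_t),
$$
and $c(x_0,y_t)\le c(x_t,y_t)+N'(x_t-x_0)$. Taking expectations, we get
$$
t\int c\,d\pi\le t\int c\,d\gamma+\EE N'(x_t-x_0).
$$
By Lemma \ref{speed}, $\int c\,d\pi\le\int c\,d\gamma$.\qed

\section{A necessary condition for Borel dual attainment}\label{sec-nec}

We now prove that each of (iv) and (v) implies (i), and we check the counterexamples.

\subsection{Gaussian translations}

Let $\mu$ be a centered Gaussian measure on $W$ with Cameron-Martin space $H$. By the Cameron-Martin formula \cite{Bog98}, for each $z\in H$ the measure $\mu_z$ is equivalent to $\mu$ and $\|\mu_z-\mu\|\le|z|_H$.

\begin{lemma}\label{gauss}
Let $c=1+N'(y-x)$ be a norm cost, $a\in E\cap H$ and $\nu=\mu_a$. The law $\pi$ of $(x,x+a)$ under $\mu$ is an optimal plan. If it has jointly Borel potentials $f,g$, then for every $z\in E\cap H$,
\begin{equation}\label{incr}
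g(y+z)-g(y)\le N'(a+z)-N'(a)\quad\text{for $\nu$-a.e. }y.
\end{equation}
In that case there is also a linear form $\zeta$ on $E\cap H$, Borel for the topology of $W$, such that
\begin{equation}\label{subgrad}
\zeta(z)\le N'(a+z)-N'(a),\quad z\in E\cap H,\qquad\text{and}\qquad\zeta(a)=N'(a).
\end{equation}
\end{lemma}

\begin{proof}
For every plan $\gamma$ and every $\xi\in W'$ with $\xi\le N'$, we have $\int N'(y-x)\,d\gamma\ge\int\xi(y-x)\,d\gamma=\xi(a)$. Taking the supremum over $\xi$ shows that $\pi$ is optimal.

Let $z\in E\cap H$ and $\tau=\frac12(\mu\wedge\mu_{-z})$. Then $\tau$ is equivalent to $\mu$ and $\tau+\tau_z\le\mu$. Move $\tau$ by $a+z$, move $\tau_z$ by $a-z$, and move the rest of $\mu$ by $a$. This is a finite plan. Therefore any property which holds $\Pcmn$-almost everywhere holds at $(x,x+a+z)$ for $\mu$-almost every $x$.

In particular $f(x)+g(x+a)=1+N'(a)$ for $\mu$-almost every $x$, so $g$ is finite $\nu$-almost everywhere. Let $h$ be the Borel version of $f\oplus g$ and set $h_z(x)=h(x,x+a+z)-1-N'(a)$. For $\mu$-almost every $x$,
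$$
h_z(x)=g(x+a+z)-g(x+a)\le N'(a+z)-N'(a).
$$
This proves \eqref{incr}. By quasi-invariance, for all $z,z'\in E\cap H$,
$$
h_{z+z'}(x)=h_z(x)+h_{z'}(x+z)\quad\text{for $\mu$-a.e. }x.
$$
Taking $z'=-z$, we see that $|h_z|\le N'(z)$ almost everywhere. The function $\Theta(z)=\int h_z\,d\mu$ is Borel by Fubini's theorem, and
$$
|\Theta(z+z')-\Theta(z)-\Theta(z')|=\Big|\int h_{z'}\,d(\mu_z-\mu)\Big|\le N'(z')\,|z|_H.
$$

We conclude by the dyadic argument used for approximately additive maps. Two consecutive terms of the sequence $2^n\Theta(2^{-n}z)$ differ by at most $2^{-n-2}N'(z)|z|_H$, so it has a limit $\zeta(z)$. The function $\zeta$ is Borel, and it is additive by the same estimate. As $|\zeta|\le N'$, it is linear. By convexity,
$$
2^n\Theta(2^{-n}z)\le2^n\big(N'(a+2^{-n}z)-N'(a)\big)\le N'(a+z)-N'(a).
$$
This gives the inequality in \eqref{subgrad}. The equality follows by taking $z=\pm a$.
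\end{proof}

We shall combine this with a classical fact, see \cite{Chr71}. Subsets of $\NN$ are identified with points of $\{0,1\}^\NN$.

\begin{lemma}\label{noborel}
There is no Borel finitely additive function $\mathfrak m:\{0,1\}^\NN\to\R$ which vanishes on finite sets and satisfies $\mathfrak m(\NN)=1$.
\end{lemma}

\begin{proof}
Such a function is invariant under finite modifications. By the topological zero-one law, it equals a constant $r$ on a comeager set. For $j\ge2$, the maps which send a coloring in $\{1,\dots,j\}^\NN$ to its color classes are continuous and open. So some coloring has all its classes in that comeager set, and $jr=1$. This cannot hold for both $j=2$ and $j=3$.
\end{proof}

\subsection{Lifting the cube}

\begin{lemma}\label{lift}
Suppose that $Z$ contains $\ell^1$. There are forms $\xi_n\in W'$, uniformly bounded on $K$, and vectors $e_s\in W$, indexed by $s\in\{-1,1\}^{n-1}$, $n\ge1$, with $\|e_s\|_W\le8^{-n}$, such that the following holds. Write $Qz=(\xi_n(z))_n$. For $w\in[-1,1]^\NN$, set
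\begin{equation}\label{sigma}
\sigma(w)=\sum_{n\ge1}w_n\sum_{s\in\{-1,1\}^{n-1}}p_w(s)\,e_s,\qquad
p_w(s)=\prod_{i<n}\frac{1+s_iw_i}2.
\end{equation}
Then $\sigma$ is continuous, $\sigma(w)\in2K$ and $Q\sigma(w)=w$.
\end{lemma}

\begin{proof}
After a small perturbation, an $\ell^1$ basis in $Z$ consists of restrictions of forms $\xi_n\in W'$. By \eqref{cube}, after rescaling, $Q(K)\supset[-1,1]^\NN$. By Zorn's lemma there is a minimal compact set $\Delta\subset K$ with $Q(\Delta)=\{-1,1\}^\NN$. If $O$ is a nonempty open subset of $\Delta$, then $Q(\Delta\setminus O)$ is a proper closed subset of $\{-1,1\}^\NN$, so $Q(O)$ contains a cylinder. Hence $\xi_n$ takes both values $\pm1$ on $O$ for all large $n$.

We construct nonempty open sets $O_s\subset\Delta$, $s\in\{-1,1\}^{n-1}$, of diameter at most $8^{-n}$, starting from any such $O_\emptyset$. Given those of level $n$, choose $k_n$, larger than the previous indices, such that $\xi_{k_n}$ takes both values on each of them. Then choose small open sets $O_{s,\pm1}$ whose closures lie in $O_s\cap\{\xi_{k_n}=\pm1\}$. Rename $\xi_{k_n}$ as $\xi_n$. Intersecting along branches gives a continuous map $\tau:\{-1,1\}^\NN\to K$ with $Q\tau(w)=w$.

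Let $\bar\tau_s\in K$ be the average of $\tau$ over the cylinder defined by $s$, and set $e_s=(\bar\tau_{s,1}-\bar\tau_{s,-1})/2$. Then $\|e_s\|_W\le8^{-n}$ and $\bar\tau_{s,\pm1}=\bar\tau_s\pm e_s$. The series \eqref{sigma} converges uniformly. For $w\in\{-1,1\}^\NN$ it telescopes to $\tau(w)-\bar\tau_\emptyset$, and $Q\bar\tau_\emptyset=0$. So the conclusions hold for such $w$. For general $w$, the vector $\sigma(w)$ is the expectation of $\sigma$ at independent random signs with means $w_n$, and the conclusions follow by averaging.
\end{proof}

\subsection{Proof of Theorem \ref{main}: the converse implications}

Suppose that $Z$ contains $\ell^1$. With the notation of Lemma \ref{lift}, set
$$
N'(z)=\max\big(N(z)/8,\ \|Qz\|_\infty\big),\qquad c(x,y)=1+N'(y-x).
$$
This is a norm cost. We show that it violates both (iv) and (v).

\step{the failure of (iv)}
Let $\mu$ be the law of $\sum_n2^n\sum_{s\in\{-1,1\}^{n-1}}G_se_s$, where the $G_s$ are independent standard Gaussian variables. The series converges absolutely almost surely. By \eqref{sigma}, each $\sigma(w)$ is obtained by shifting the sequence $(G_s)$ by a square summable sequence. So $\sigma(w)\in E\cap H$.

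Take $a=\sigma\big((1-1/n)_n\big)$. Then $N(a)/8\le1/4$ and $N'(a)=1$. Suppose that the optimal plan of Lemma \ref{gauss} has jointly Borel potentials, and let $\zeta$ be the resulting linear form. Fix $z\in E\cap H$ and $j\ge2$. For all small $t>0$,
$$
N'(a+tz)=\sup_n\big|1-1/n+t\,\xi_n(z)\big|\le1+t\sup_{n\ge j}\xi_n(z).
$$
By \eqref{subgrad}, $\zeta(z)\le\limsup_n\xi_n(z)$. In particular $\zeta(z)=0$ whenever $Qz$ has finite support.

For $T\subset\NN$, set $\mathfrak m(T)=\zeta(\sigma(\1_T))$. This function is Borel and vanishes on finite sets. It is finitely additive, because $Q\sigma(w)=w$ and $\zeta$ vanishes on the kernel of $Q$. The inequality above, applied to $\pm\sigma(\1_\NN)$, gives $\mathfrak m(\NN)=1$. This contradicts Lemma \ref{noborel}.

\step{the failure of (v)}
We realize inside $W$ a variant of the example of Ambrosio and Pratelli \cite{AP03}, with an odometer in place of their rotation. Let $\Omega$ be the group of $2$-adic integers with its Haar probability measure. List all locally constant functions $\Omega\to\{-1,1\}$ with mean zero as $\chi_1,\chi_2,\dots$, with repetitions, so that $\chi_n(\theta)$ depends only on $\theta$ modulo $2^n$. For every finite subset of $\Omega$, some $\chi_n$ equals $1$ on that subset.

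Write $\chi=(\chi_n)_n$ and set
$$
z(\theta)=\sigma(\chi(\theta))-\int_\Omega\sigma(\chi(\theta'))\,d\theta'.
$$
Then $z(\theta)\in4K$ and $Qz(\theta)=\chi(\theta)$, so $N'(z(\theta))=1$. By \eqref{sigma}, $z=\sum_nz_n$, where $z_n$ has mean zero, depends only on $\theta$ modulo $2^n$, and satisfies $\|z_n\|_W\le2\cdot8^{-n}$. Hence
$$
\phi(\theta)=\sum_{n\ge1}\ \sum_{0\le i<(\theta\bmod2^n)}z_n(i)
$$
defines a continuous map $\Omega\to W$, and $\phi(\theta+1)-\phi(\theta)=z(\theta)$.

Let $\pi$ be the law of $(\phi(\theta),\phi(\theta+1))$, and let $\Gamma$ be the compact set of these pairs. The two marginals of $\pi$ are equal. Its cost is $2$, while the diagonal plan has cost $1$. So $\pi$ is finite and not optimal.

Given finitely many points of $\Gamma$, choose $n$ such that $\chi_n=1$ at the corresponding values of $\theta$. The sum function $1+\xi_n(y)-\xi_n(x)$ is at most $c$ everywhere and equals $c$ at these points. Thus $\Gamma$ is $c$-cyclically monotone. This completes the proof of Theorem \ref{main}.\qed

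\subsection{The Counterexamples \ref{ctex}}

Here $H$ is the space of absolutely continuous paths with $\dot z\in L^2$. In both cases $K=\{N\le1\}$ is compact in $W$ and $a\in E\cap H$. So $\mn$ is qualified by Lemma \ref{normCQ}, and $\pi$ is optimal by Lemma \ref{gauss}.

\step{(1)}
We have $N(z)=\sup_{s<t}|z(t)-z(s)|/(t-s)^\alpha$. The path $a$ is in $H$ because $\alpha>1/2$. By concavity, for $0\le s<t\le1$,
$$
0\le a(t)-a(s)\le(\sin t-\sin s)^\alpha\le\Big(\frac{\sin t}t\Big)^\alpha(t-s)^\alpha.
$$
Together with $a(t)/t^\alpha\to1$ as $t\to0$, this gives $N(a)=1$. It also gives $N(a\pm\epsilon z)\le1$ for small $\epsilon$, whenever $z\in E$ vanishes near $0$.

Suppose that $\pi$ has jointly Borel potentials. By \eqref{subgrad}, $\zeta(a)=1$, and $\zeta(z)=0$ for every $z\in E\cap H$ which vanishes near $0$. For $T\subset\NN$, set
$$
z_T(t)=\int_0^t\sum_{n\in T}\1_{(2^{-n},2^{1-n}]}(s)\,\dot a(s)\,ds.
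$$
Since $a$ is increasing, $z_T\in E\cap H$. The map $T\mapsto z_T$ is finitely additive and continuous into $W$, and $z_\NN=a$. So $\mathfrak m(T)=\zeta(z_T)$ contradicts Lemma \ref{noborel}.

\step{(2)}
The space $Z$ embeds isometrically in the reflexive space $L^{4/3}$. So (i) holds, and $\pi$ has jointly Borel potentials.

Suppose that measurable $f,g$ satisfy \eqref{pot}. After a change on null sets they are Borel, so \eqref{incr} holds for all $z\in E\subset H$. Apply it $n$ times with $z/n$, let $n\to\infty$, and do the same with $-z$. As the $L^4$ norm is differentiable at $\dot a$, we obtain
$$
g(y+z)-g(y)=N(a)^{-3}\int_0^1t^{-3/5}\,\dot z(t)\,dt\quad\text{for $\nu$-a.e. }y.
$$
Since $t^{-3/5}\notin L^2$, there are $z_n\in E$ with $|z_n|_H\to0$ for which the right-hand side equals $1$. On the other hand, $z_n\to0$ in $W$ and $\|\nu_{z_n}-\nu\|\to0$. By Lusin's theorem, $g(\cdot+z_n)\to g$ in $\nu$-probability. This is a contradiction.\qed

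\end{document}
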